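# A Regret Dichotomy for Policy Optimization in Linearly Constrained Online LQG

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online linear quadratic Gaussian (LQG) control with a linearly constrained gain, the existing regret guarantee is local. In this work, we determine for every plant and every affine constraint whether the globally best feasible gain can be learned. The plant is known, the noise is nondegenerate, the costs are bounded, uniformly positive-definite quadratic forms in the state and input (cross terms included), and gains are chosen from past costs. If no cost has a non-optimal stationary gain, one gradient step per round gives $O(\log T)$ regret, which is optimal. Otherwise, every deterministic learner has linear regret, and so does every randomized learner facing an adaptive adversary. For randomized learners facing an oblivious adversary, we give exact criteria for the rates $\Theta(\log T)$ and $\Theta(\sqrt T)$, and we show that all other instances have regret $\Omega(T^{1/3})$ and $o(\sqrt T)$. All of these cases occur. The lower bounds hold once the allowed condition number of the costs exceeds an instance-dependent threshold.

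## 1 Introduction

In online LQG, a controller acts on a known linear system while the quadratic cost changes over time and is revealed only after each decision. Performance is measured by *regret*, the excess cost over a benchmark policy. Without constraints on the gain, the best fixed linear policy can be matched with sublinear regret (Cohen et al., 2018).

Networked systems impose linear constraints on the gain, such as a sparsity pattern. Chang and Shahrampour (2024) introduced this constrained online problem and proposed the online Newton on manifold (ONM) algorithm. They bound its regret against a sequence of *local* minimizers by the path-length of that sequence. The bound requires nondegenerate minimizers that move slowly, and an initial gain close to the first one. It leaves open whether any algorithm can compete with the *globally* best feasible gain under arbitrary costs.

We answer this question instance by instance. The main obstacle is that, under a constraint, a time-varying gain can outperform every fixed gain. A learner can then accumulate negative regret at a linear rate, so lower bounds for the steady-state cost do not transfer to the control problem. Our contributions, all in the model of Section 3, are as follows. The lower bounds require a sufficiently large condition number of the costs.

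- **A dichotomy.** Call an instance *benign* if, for every cost, all stationary feasible gains are globally optimal. For deterministic learners, and for all learners against an adaptive adversary, the minimax regret is $\Theta(\log T)$ on benign instances and $\Theta(T)$ on all others (Theorem 1). A single spurious stationary point thus defeats learners of unlimited computational power.
- **The value of randomization.** Against an oblivious adversary, the rate depends only on the costs for which no periodic gain beats the best fixed gain. This gives necessary and sufficient conditions for $\Theta(\log T)$ and for $\Theta(\sqrt T)$ regret (Theorem 2).
- **Global tracking.** On benign instances, we obtain a path-length bound without a warm start or slow variation (Theorem 3).
- **Examples.** We give benign and non-benign families (Section 6). They include a five-state plant whose optimal regret is $\Theta(T)$ for deterministic learners and $\Theta(\log T)$ for randomized learners against an oblivious adversary.

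## 2 Related Literature

**I) Linear Quadratic Regulator:** The unconstrained cost is gradient dominated (Fazel et al., 2018), a property that convex liftings explain (Zheng et al., 2024). Structured feasible sets can be disconnected (Feng and Lavaei, 2019), and Lee (2026) studies obstructions to their convexification. Talebi and Mesbahi (2024) developed the local Riemannian Newton method behind ONM. The advantage of time-varying decentralized gains goes back to Anderson and Moore (1981). Our auxiliary Lemma 4 uses the ideas of convex-likeness (Fan, 1953) and invexity (Hanson, 1981).

**II) Online Optimization:** Deterministic learners fail on general nonconvex losses (Suggala and Netrapalli, 2020). Barakat et al. (2026) study hidden-convex losses, and Pedramfar et al. (2026) prove a computational separation between offline and online optimization. In problems without a state, ties between minimizers force $\sqrt T$ regret (Abernethy et al., 2009), while curvature gives fast rates (Huang et al., 2017). We borrow the lazy leader of Kalai and Vempala (2005), low-switching exponential weights (Geulen et al., 2010), and the idea of keeping constant regret to one favored strategy (Even-Dar et al., 2008). The adversary in our linear lower bound is in the spirit of Blackwell (1956).

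**III) Online Control:** For unconstrained gains, Cohen et al. (2018) proved $O(\sqrt T)$ regret. Agarwal et al. (2019) obtained polylogarithmic regret with disturbance-feedback policies, which need not respect a constraint on the gain. Akbari et al. (2019) obtained $O(\log T)$ regret by taking one Riccati step per round on the running average of the costs. They assume that the iterates stay bounded, and verify this for scalar systems. We use their averaging idea.

## 3 Problem Formulation

Section 3.2 defines the online problem, and Section 3.3 introduces the two notions that determine its regret.

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $\langle P,X\rangle$ | $\operatorname{Tr}(P^\top X)$ |
| $z=(x,u)$ | State-input vector, of dimension $N=n+m$ |
| $F$, $A_K$ | $[A\ \ B]$ and $A+BK$ |
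| $\Theta_\kappa$ | Symmetric $N\times N$ matrices with $I\preceq\theta\preceq\kappa I$ |

### 3.2 Linearly Constrained Online LQG Control

Consider the known system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
where $x_1,w_1,w_2,\dots$ are independent $\mathcal N(0,W)$ vectors and $W\succeq\sigma^2I\succ0$. Let $\mathcal K\subseteq\mathbb R^{m\times n}$ be an affine space with direction space $\mathcal L$, and let $\tilde{\mathcal S}$ be the set of stabilizing gains in $\mathcal K$. We call $(A,B,W,\mathcal K)$ an *instance*.

In round $t$, the learner picks $K_t\in\tilde{\mathcal S}$ and applies $u_t=K_tx_t$. It then observes $\theta_t\in\Theta_\kappa$ and pays $z_t^\top\theta_tz_t$. The gain may depend on past costs, on the horizon $T$, and on randomness independent of the noise. As in ONM, it does not depend on the states. A gain chosen with knowledge of the full state could bypass a sparsity pattern.

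Given the gains, the covariances of $x_t$ and $z_t$ satisfy $X_1=W$ and
$$\Sigma_t=\begin{bmatrix}I\\K_t\end{bmatrix}X_t\begin{bmatrix}I\\K_t\end{bmatrix}^\top,\qquad X_{t+1}=F\Sigma_tF^\top+W.\tag{1}$$

**Regret Definition:** With $J_T(K_{1:T})=\sum_{t\le T}\langle\theta_t,\Sigma_t\rangle$, let
$$\operatorname{Regret}_T=\mathbb E\Big[J_T(K_{1:T})-\inf_{K\in\tilde{\mathcal S}}J_T(K,\dots,K)\Big].$$
Both terms use the realized costs. An *oblivious* adversary fixes the costs in advance. An *adaptive* adversary chooses $\theta_t$ as a function of $K_1,\dots,K_{t-1}$. Both know the learner's strategy, so they are equally powerful against a deterministic learner. The minimax regrets over randomized learners are denoted by $\mathsf R^{\rm obl}_T\le\mathsf R^{\rm ad}_T$.

### 3.3 Benign Instances and Periodic Schedules

For $K\in\tilde{\mathcal S}$, let $X_K$ and $\Sigma(K)$ be the steady state of (1). Define
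$$f_\theta(K)=\langle\theta,\Sigma(K)\rangle,\qquad V(\theta)=\min_{K\in\tilde{\mathcal S}}f_\theta(K).$$
Gradients and Hessians are taken along $\mathcal L$. A minimizer is *nondegenerate* if its Hessian is positive-definite.

**Definition 1 (Benign Instance).** An instance is benign if, for every $\theta\succ0$, every stationary point of $f_\theta$ on $\tilde{\mathcal S}$ is a global minimizer.

**Definition 2 (Schedule).** A schedule $\pi$ is a periodic sequence in $\tilde{\mathcal S}$ with an exponentially stable closed loop. Let $\Sigma(\pi)$ be the average of $\Sigma_t$ over one period of its periodic steady state, and put
$$\lambda(\theta)=\inf_\pi\langle\theta,\Sigma(\pi)\rangle\le V(\theta),\qquad \mathcal E=\{\theta\succ0:\lambda(\theta)=V(\theta)\}.$$

Thus $\mathcal E$ is the set of costs for which no schedule beats the best fixed gain.

## 4 Algorithm: Averaged Gradient with Hold

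Fix any $K_0\in\tilde{\mathcal S}$. Let $\operatorname{Step}(K,\theta)$ be whichever of $K-\eta\operatorname{grad}f_\theta(K)$ and $K_0$ has the smaller value of $f_\theta$.

> **Algorithm 1**
>
> **Require:** the instance, $K_0$, step-size $\eta$, holding time $\tau$.
>
> **Initialize:** $L_1=K_0$.
>
> **For** $t=1,2,\dots$:
> 1. If $\tau$ divides $t-1$, set $K_t=L_t$. Otherwise set $K_t=K_{t-1}$.
> 2. Apply $u_t=K_tx_t$, observe $\theta_t$, and form $\bar\theta_t=\frac1t\sum_{s\le t}\theta_s$.
> 3. Set $L_{t+1}=\operatorname{Step}(L_t,\bar\theta_t)$.

The comparison with $K_0$ keeps the iterates in a compact set. Holding the gain keeps the closed loop stable even when the iterates jump. Each round needs a constant number of Lyapunov solves and one projection onto $\mathcal L$.

## 5 Theoretical Results

**Assumption 1.** $\mathcal L\ne\{0\}$, and a gain $K_0\in\tilde{\mathcal S}$ is known.

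We write $\nu=\kappa\operatorname{Tr}\Sigma(K_0)$. Asymptotic notation refers to $T\to\infty$ with the instance and $\kappa$ fixed.

**Theorem 1.** *Under Assumption 1, there is a threshold $\kappa_0$, depending on the instance, such that the following hold.*

1. *If the instance is benign, then for every $\kappa\ge1$, Algorithm 1 with suitable $\eta,\tau$ has $\operatorname{Regret}_T\le C(1+\log T)$ on every cost sequence. The numbers $C,\tau,1/\eta$ are bounded by a polynomial in $N,\kappa,\nu,1/\sigma,\|F\|$. For $\kappa\ge\kappa_0$, both $\mathsf R^{\rm ad}_T$ and $\mathsf R^{\rm obl}_T$ are $\Theta(\log T)$.*
2. *If the instance is not benign and $\kappa\ge\kappa_0$, then $\mathsf R^{\rm ad}_T=\Theta(T)$. In particular, every deterministic learner has regret $\Omega(T)$ on some fixed cost sequence.*

ONM is deterministic. Hence, on a non-benign instance, no choice of metric, step-size or initialization can give it sublinear regret against the best feasible gain for all cost sequences.

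**Theorem 2.** *Under Assumption 1, there is a threshold $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$. The upper bounds hold for every $\kappa\ge1$.*

1. *If every $\theta\in\mathcal E$ has a unique global minimizer, and it is nondegenerate, then $\mathsf R^{\rm obl}_T=\Theta(\log T)$.*
2. *If every $\theta\in\mathcal E$ has a unique global minimizer, but one of them is degenerate, then $\mathsf R^{\rm obl}_T=\Omega(T^{1/3})$ and $\mathsf R^{\rm obl}_T=o(\sqrt T)$.*
3. *If some $\theta\in\mathcal E$ has two global minimizers, then $\mathsf R^{\rm obl}_T=\Theta(\sqrt T)$.*

These three cases partition all instances. The learners in Theorem 2 use global optimization, and we make no claim about their running time.

The last theorem returns to the benchmark of Chang and Shahrampour (2024).

**Theorem 3.** *Let Assumption 1 hold and let the instance be benign. Then each $f_{\theta_t}$ has a unique minimizer $K_t^*$. Replace line 3 of Algorithm 1 by $k$ applications of $\operatorname{Step}(\cdot,\theta_t)$. For suitable $k$ and every cost sequence in $\Theta_\kappa$,*
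$$J_T(K_{1:T})-J_T(K^*_{1:T})\le C\Big(1+\sum_{t=2}^T\|K_t^*-K_{t-1}^*\|\Big),$$
*where $k$ and $C$ are polynomially bounded as in Theorem 1.*

**Remark 1 (Costs without cross terms).** Chang and Shahrampour use $\theta_t=\operatorname{diag}(Q_t,R_t)$. Our upper bounds cover such costs when they lie in $\Theta_\kappa$. The lower bounds use cross terms, but they transfer to an enlarged plant. Add states $y_{t+1}=z_t+w_t'$, with independent noise, that the gain may not read. Take $Q_t=\operatorname{diag}(\frac12I,\theta_{t-1}-\frac12I)$ and $R_t=\frac12I$, with $\theta_0=I$. Up to a term independent of the gains, the total cost is $J_{T-1}+\frac12\operatorname{Tr}\Sigma_T$. The last term is nonnegative for the learner and bounded for the comparators in our proofs.

## 6 Examples

**Proposition 1.** *An instance is benign in each of the following cases:*

1. *$\mathcal K=\{K:CK=D\}$;*
2. *$n=2$ and $m=1$;*
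3. *$B=W=I$, and $A+K$ is symmetric for all $K\in\mathcal K$.*

The first case contains unconstrained LQG. The third allows any symmetric sparsity pattern, and is close to a convexity result of Xiao et al. (2007).

**Proposition 2.**

1. *If $\tilde{\mathcal S}$ is disconnected, the instance is not benign.*
2. *Let $\mathcal K$ be a sparsity pattern in which some row has at least one free entry and at least three zeros. Fix $W\succ0$. For almost every $(A_0,B)$, the instance with $A=\epsilon A_0$ is not benign for all sufficiently small $\epsilon>0$.*

Linear regret is therefore typical for weakly coupled sparse systems, although $\kappa_0$ may be large when $\epsilon$ is small.

Our last example is a signaling problem in the style of Witsenhausen (1968). The state is $(s,s',p,d,y)$, the noise covariance is $W=I_5$, and
$$s_{t+1}=w_t^1,\qquad s'_{t+1}=w_t^2,\qquad p_{t+1}=\tfrac12p_t+s_t+w_t^3,$$
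$$d_{t+1}=u_t^2+w_t^4,\qquad y_{t+1}=ay_t+u_t^1+bd_t+w_t^5.$$
The constraint is $(u^1,u^2,u^3)=(ks,\,ks',\,gy)$ with $(k,g)\in\mathbb R^2$. The input $u^3$ enters only the cost.

**Proposition 3.** *For $(a,b)=(-\frac12,0)$, $(0,2)$ and $(0,0)$, this instance is not benign, and it falls in case 1, 2 and 3 of Theorem 2, respectively.*

## 7 Conclusion

We characterized the linearly constrained online LQG instances on which a deterministic learner can match the best feasible gain, and showed that for a rich enough cost class the optimal regret is logarithmic or linear. For randomized learners against oblivious adversaries, we characterized the logarithmic and square-root regimes. The exact rate in case 2 of Theorem 2 remains open. So do the complexity of testing our criteria and the classification of a given plant when cross terms are excluded.

# Appendix

Section A fixes constants and two identities. Sections B to D prove the results, using the lemmas in Section E.

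## A Constant Terms

1. Let $\mathcal S_\nu=\{K\in\tilde{\mathcal S}:\operatorname{Tr}\Sigma(K)\le\nu\}$ and $\gamma=\sigma^2/\nu$. If $\theta\in\Theta_\kappa$ and $f_\theta(K)\le f_\theta(K_0)$, then $K\in\mathcal S_\nu$. We write $\operatorname{gap}_\theta=f_\theta-V(\theta)$ and $S_t=\sum_{s\le t}\theta_s$.

2. The positive constants $C,c$ are independent of $T$ and may change from line to line. In Sections B.1 and D.1 and in Lemmas 1–4, $C$ and $1/c$ are polynomially bounded as in Theorem 1.

3. A *trajectory* is a solution of (1) with gains in $\tilde{\mathcal S}$ and $X_1\succeq W$. For symmetric $P$ and a gain $K$, define
$$\Gamma_P=\operatorname{diag}(P,0)-F^\top PF,\qquad \Psi_K=[-K\ \ I]^\top[-K\ \ I].$$
Along every trajectory,
$$\langle\Gamma_P,\Sigma_t\rangle=\langle P,X_t-X_{t+1}+W\rangle,\qquad \langle\Psi_K,\Sigma_t\rangle\ge\sigma^2\|K_t-K\|_F^2.\tag{2}$$
In particular, $\langle\Gamma_P,\Sigma(K)\rangle=\langle P,W\rangle$ for all $K\in\tilde{\mathcal S}$. Also $\langle\Psi_K,\Sigma(K)\rangle=0$.

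4. Given $\theta\succ0$ and $K\in\tilde{\mathcal S}$, a Lyapunov equation gives $P\succeq0$ such that the quadratic form $\theta-\Gamma_P$ vanishes on $\{u=Kx\}$. With $v=u-Kx$, we then have
$$z^\top\theta z=z^\top\Gamma_Pz+2v^\top Ex+v^\top Mv\tag{3}$$
for some $E$ and some $M\succ0$. By (2), $f_\theta(K)=\langle P,W\rangle$ and
$$f_\theta(K+G)-f_\theta(K)=2\langle G,EX_{K+G}\rangle+\langle MG,GX_{K+G}\rangle.\tag{4}$$
So $K$ is stationary exactly when $EX_K\perp\mathcal L$.

## B Proof of Theorem 1

### B.1 The logarithmic upper bound

All iterates $L_t$ lie in $\mathcal S_\nu$. Let $\theta,\theta'\in\Theta_\kappa$ and $K\in\mathcal S_\nu$, and let $K'$ minimize $f_{\theta'}$. Lemmas 1 and 4 give
$$\operatorname{gap}_{\theta'}(K)=\langle\theta',\Sigma(K)-\Sigma(K')\rangle\le\operatorname{gap}_\theta(K)+C\|\theta-\theta'\|\sqrt{\operatorname{gap}_{\theta'}(K)}.$$
Therefore $\sqrt{\operatorname{gap}_{\theta'}(K)}\le\sqrt{\operatorname{gap}_\theta(K)}+C\|\theta-\theta'\|$.

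Put $y_t=\sqrt{\operatorname{gap}_{\bar\theta_t}(L_t)}$. Since $\|\bar\theta_{t+1}-\bar\theta_t\|\le\kappa/t$, the contraction in Lemma 4 gives $y_{t+1}\le(1-c)y_t+C/t$. Thus $y_t\le C/t$.

By Lemma 4, both $L_t$ and $L_{t+1}$ are within $C/t$ of the minimizer $\bar K_t$ of $f_{\bar\theta_t}$. Moreover,
$$f_{\theta_t}(\bar K_t)=V(S_t)-f_{S_{t-1}}(\bar K_t)\le V(S_t)-V(S_{t-1}).\tag{5}$$
Summing over $t$ gives
$$\sum_tf_{\theta_t}(L_t)\le V(S_T)+C(1+\log T),\qquad \sum_t\|L_{t+1}-L_t\|\le C(1+\log T).$$
Lemma 2, applied to the steady states of the gains $L_t$, and Lemma 3 complete the bound.

### B.2 A logarithmic lower bound for every instance

We use the standard Bayesian argument for squared loss (see Vovk, 2001). By Lemma 1, choose $P\succeq0$ and $\alpha>0$ with $\Gamma_P+\alpha\Psi_{K_0}\succeq2I$. Take $G\in\mathcal L\setminus\{0\}$ and put $K(s)=K_0+sG$.

Draw $s$ uniformly from $[0,1]$, and then draw independent Bernoulli$(s)$ variables $\xi_t,\xi_t'$. With $v=u-K_0x$, define
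$$z^\top\theta_tz=z^\top\Gamma_Pz+2\alpha(v-\xi_tGx)^\top(v-\xi_t'Gx).$$
For small $G$ and all $s\in[0,1]$, we have $\theta_t\succeq I$, $K(s)\in\tilde{\mathcal S}$ and $\Gamma_P+\alpha\Psi_{K(s)}\succeq I$.

Given $s$, the cost $\theta_t$ is independent of $\Sigma_t$ and has mean $\Gamma_P+2\alpha\Psi_{K(s)}$. By Lemma 3, the comparator $K(s)$ has expected cost at most $T\langle P,W\rangle$. We may assume that the learner's expected cost is finite. With $a_t=\langle\Psi_{K(s)},\Sigma_t\rangle$, identity (2) gives
$$\operatorname{Regret}_T\ge\mathbb E\Big[2\alpha\sum_ta_t-\langle P,X_{T+1}\rangle\Big].$$

Pairing $\Gamma_P+\alpha\Psi_{K(s)}\succeq I$ with $\Sigma_t$ yields $\langle P,X_{t+1}\rangle\le(1-c)\langle P,X_t\rangle+\alpha a_t+C$. Hence $\langle P,X_{T+1}\rangle\le C+\alpha\sum_ta_t$.

Under the uniform prior, the least mean squared error for $s$ from $j$ Bernoulli samples is $1/(6(j+2))$. The gain $K_t$ uses at most $j=2(t-1)$ samples, so
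$$\operatorname{Regret}_T\ge\alpha\sigma^2\sum_t\mathbb E\|K_t-K(s)\|_F^2-C\ge\alpha\sigma^2\|G\|_F^2\sum_{t\le T}\frac1{12t}-C.$$
This adversary is oblivious, so $\mathsf R_T^{\rm obl}=\Omega(\log T)$.

### B.3 The linear lower bound

Playing $K_0$ gives regret at most $\nu T$, so only the lower bound needs proof.

Let $K^\circ$ be a stationary point of $f_\theta$ that is not optimal, with $\theta$ scaled so that $\theta\succeq I$. Choose $K'$ with $g:=f_\theta(K^\circ)-f_\theta(K')>0$. Write $\Sigma^\circ=\Sigma(K^\circ)$ and $X^\circ=X_{K^\circ}$. For $p\in(0,1)$, set
$$Z=(1-p)\Sigma^\circ+p\Sigma(K').$$
The adversary will penalize every direction in which the learner's covariance exceeds $Z$. This keeps the learner near $K^\circ$, where stationarity limits its gain to $O(p^{3/2})$ per round. The mixture $Z$ gains $pg$.

**The adversary.** Let $\bar\Sigma_t=\mathbb E[\Sigma_t\mid K_1,\dots,K_{t-1}]$. Let $\Pi_t$ be the orthogonal projector onto the positive eigenspace of $\bar\Sigma_t-Z$. The adversary plays
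$$\theta_t=\theta+\Lambda\Pi_t\in\Theta_{\|\theta\|+\Lambda}.$$
If $\bar\Sigma_t$ is not finite, it plays $\theta$. We may assume that all expectations below are finite, since otherwise the regret is infinite.

Let $\delta_t^\pm$ be the traces of the positive and negative parts of $\bar\Sigma_t-Z$, and put $\Delta^\pm=\mathbb E\sum_t\delta_t^\pm$. Constants below do not depend on $p$ or $\Lambda$.

By Lemma 3, the better of $K^\circ$ and $K'$ costs at most $\sum_t\langle\theta_t,Z\rangle$. Since $\theta_t$ is determined by the past gains,
$$\operatorname{Regret}_T\ge\mathbb E\sum_t\langle\theta_t,\bar\Sigma_t-Z\rangle=\Lambda\Delta^++pgT+\mathbb E\sum_t\langle\theta,\Sigma_t-\Sigma^\circ\rangle.\tag{6}$$

**Step 1: the state covariance stays near $X^\circ$.** We have $\operatorname{Tr}\bar\Sigma_t\le C+\delta_t^+$, and so $\mathbb E\operatorname{Tr}X_{T+1}\le C(1+\Delta^+)$.

Take $\theta^\circ=\Gamma_{P^\circ}+\alpha\Psi_{K^\circ}\succeq I$ from Lemma 1. By (2),
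$$\sum_t\langle\theta^\circ,\Sigma_t\rangle\ge T\langle P^\circ,W\rangle-\langle P^\circ,X_{T+1}\rangle,\qquad\langle\theta^\circ,Z\rangle\le\langle P^\circ,W\rangle+Cp.$$
Consequently,
$$-C(1+pT+\Delta^+)\le\mathbb E\sum_t\langle\theta^\circ,\bar\Sigma_t-Z\rangle\le\|\theta^\circ\|\Delta^+-\Delta^-.$$
This gives $\Delta^-\le C(1+pT+\Delta^+)$.

The matrix $X_t$ is determined by the past gains, so it is the upper-left block of $\bar\Sigma_t$. Thus $\|X_t-X^\circ\|\le\delta_t^++\delta_t^-+Cp$, and
$$\mathbb E\sum_t\|X_t-X^\circ\|\le C(1+pT+\Delta^+).\tag{7}$$

**Step 2: stationarity.** Apply (3) at $K^\circ$, and let $\bar G_t=\mathbb E[K_t-K^\circ\mid K_1,\dots,K_{t-1}]\in\mathcal L$. Telescoping with (2) and dropping the nonnegative $M$ term gives
$$\mathbb E\sum_t\langle\theta,\Sigma_t-\Sigma^\circ\rangle\ge-C(1+\Delta^+)+2\,\mathbb E\sum_t\langle\bar G_t,EX_t\rangle.\tag{8}$$
We bound the last summand in two cases.

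- Suppose $\delta_t^+\le p$. By (2) and Jensen's inequality, $\sigma^2\|\bar G_t\|_F^2\le\langle\Psi_{K^\circ},\bar\Sigma_t\rangle\le Cp$. Stationarity gives $\langle\bar G_t,EX^\circ\rangle=0$. Hence $|\langle\bar G_t,EX_t\rangle|\le C\sqrt p\,\|X_t-X^\circ\|$.
- Suppose $\delta_t^+>p$. Since $\bar G_tX_t=[-K^\circ\ \ I]\,\bar\Sigma_t\,[I\ \ 0]^\top$, we have $|\langle\bar G_t,EX_t\rangle|\le C\operatorname{Tr}\bar\Sigma_t\le C\delta_t^+/p$.

Combining these bounds with (6)–(8) yields
$$\operatorname{Regret}_T\ge(\Lambda-C/p)\Delta^++(pg-Cp^{3/2})T-C.$$
Choose $p$ with $C\sqrt p\le g/2$, and then set $\Lambda=C/p$. The regret is at least $pgT/2-C$. ∎

## C Proof of Theorem 2

### C.1 Lower bounds

Section B.2 covers case 1. For the other cases, take the relevant $\theta\in\mathcal E$, scaled so that $\theta\succeq2I$. Given $K^\pm\in\tilde{\mathcal S}$, choose a symmetric $H$ with $\|H\|\le1$ and
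$$\langle H,\Sigma(K^+)-\Sigma(K^-)\rangle\ge\|\Sigma(K^+)-\Sigma(K^-)\|.$$
Let $\theta_t=\theta+\zeta_tH$ with independent uniform signs $\zeta_t$.

Since $\Sigma_t$ is independent of $\zeta_t$, Lemma 5 shows that the learner's expected cost is at least $T\lambda(\theta)-C=TV(\theta)-C$. Compare with $K^-$ if $\sum_t\zeta_t>0$, and with $K^+$ otherwise. Lemma 3 and $\mathbb E|\sum_t\zeta_t|\ge\sqrt{T/2}$ give
$$\mathsf R_T^{\rm obl}\ge c\sqrt T\,\|\Sigma(K^+)-\Sigma(K^-)\|-T\max_\pm\operatorname{gap}_\theta(K^\pm)-C.\tag{9}$$

In case 3, take two minimizers as $K^\pm$. Their covariances differ by Lemma 1, so (9) is $\Omega(\sqrt T)$.

In case 2, let $G\ne0$ be a null direction of the Hessian at the minimizer $K^*$, and take $K^\pm=K^*\pm sG$. Minimality forces the cubic Taylor term along this line to vanish, so the gaps are $O(s^4)$. Lemma 1 gives $\|\Sigma(K^+)-\Sigma(K^-)\|\ge cs$. Taking $s$ to be a small multiple of $T^{-1/6}$ makes (9) $\Omega(T^{1/3})$.

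### C.2 The square-root upper bound

We use the lazy leader of Kalai and Vempala (2005). Draw a uniformly shifted cubic grid of spacing $\beta$ in the space of symmetric matrices. Let $\hat S_t$ be the grid point in $S_t+[0,\beta)^{N(N+1)/2}$. Let $L_{t+1}$ minimize $\langle\hat S_t,\Sigma(K)\rangle$ over $\mathcal S_\nu$, with a fixed measurable rule for ties.

The offset $\hat S_t-S_t$ is uniform on the cube for every $t$. In expectation we may therefore use one common offset and treat it as a zeroth cost. The argument of (5) then gives $\mathbb E\sum_{s\le t}f_{\theta_s}(L_{s+1})\le V(S_t)+C\beta$. Also $\mathbb P(\hat S_s\ne\hat S_{s-1})\le C/\beta$. With $\mu_t=\mathbb E\sum_{s\le t}\|L_{s+1}-L_s\|$, we obtain
$$\mathbb E\sum_{s\le t}f_{\theta_s}(L_s)\le V(S_t)+C(\beta+\mu_t),\qquad\mu_t\le Ct/\beta.\tag{10}$$
Taking $\beta=\sqrt T$ and applying Lemmas 2 and 3 gives $O(\sqrt T)$ regret on every instance.

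### C.3 Discarding costs outside $\mathcal E$

If the average cost drifts away from $\mathcal E$, a schedule has gained linearly on every fixed gain. The learner below collects that gain and restarts.

Let $\mathcal N\subseteq\Theta_\kappa$ be compact and disjoint from $\mathcal E$. The concave function $V$ is continuous on the positive-definite cone. By compactness, there are schedules $\pi_1,\dots,\pi_r$ and $\epsilon>0$ such that
$$\operatorname{adv}(\theta):=V(\theta)-\min_j\langle\theta,\Sigma(\pi_j)\rangle\ge3\epsilon\quad\text{on }\mathcal N.$$
If $\mathcal N$ is empty, take $\pi_1=K_0$ and $\epsilon=1$. The set $\mathcal G=\{\theta\in\Theta_\kappa:\operatorname{adv}(\theta)\le2\epsilon\}$ is compact and disjoint from $\mathcal N$.

**Epochs.** Within an epoch, count time and form $S_t$ from its start. The epoch ends after the first round $t\ge t_0$ with $S_t/t\notin\mathcal G$. The epochs depend only on the costs.

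A *base rule*, restarted in each epoch, proposes gains $L_s\in\mathcal S_\nu$. Suppose that for a nondecreasing function $b$, every epoch of length $t$ satisfies
$$\mathbb E\sum_{s\le t}f_{\theta_s}(L_s)\le V(S_t)+b(t),\qquad\mathbb E\sum_{s<t}\|L_{s+1}-L_s\|\le b(t).\tag{11}$$

**Claim.** There are constants $C_0$ and $C_1$, independent of $t_0$, $T$ and the base rule, with $C_0$ also independent of $\mathcal N$, such that
$$\epsilon t\ge C_0b(t)+C_1\ \text{ for all }t\ge t_0\quad\Longrightarrow\quad\mathsf R_T^{\rm obl}\le(1+C_0)b(T)+O(1).\tag{12}$$

*Proof.* Apply Lemma 2 to the whole sequence of proposals. This gives a simulated, uniformly bounded trajectory $a^0$. Its stage costs differ from $f_{\theta_t}(L_t)$ by at most $C_0(1+\sum_t\|L_{t+1}-L_t\|)$ in total absolute value.

For $j\ge1$, let $a^j$ be the periodic steady state of $\pi_j$ with an independent uniform phase. Its expected stage cost is $\langle\theta_t,\Sigma(\pi_j)\rangle$.

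The learner selects an index $j_t\in\{0,\dots,r\}$, independently of the phases, and follows $a^{j_t}$ by a second application of Lemma 2. This adds at most a constant $C'$ for each change of index, and $C'$ once at the start.

To select the index, define the losses
$$\ell_{0,s}=f_{\theta_s}(L_s),\qquad\ell_{j,s}=\langle\theta_s,\Sigma(\pi_j)\rangle+\epsilon\quad(j\ge1).$$
They lie in a fixed interval $[0,h]$. In each epoch, use the probabilities $w_{j,s}\propto\exp(-\eta'\sum_{i<s}\ell_{j,i})$ with $\eta'h\le1$, and put $q_s=1-w_{0,s}$.

Apply $e^{-x}\le1-x+x^2$ to $x=\eta'(\ell_{j,s}-\ell_{0,s})$, which is zero for $j=0$. Telescoping the logarithm of the total weight gives
$$\sum_s\sum_jw_{j,s}\ell_{j,s}\le\min_j\sum_s\ell_{j,s}+\frac{\log(r+1)}{\eta'}+\eta'h^2\sum_sq_s.$$
The total variation distance between $w_s$ and $w_{s+1}$ is at most
$$\sum_jw_{j,s}\big|e^{-\eta'(\ell_{j,s}-\ell_{0,s})}-1\big|\le2\eta'hq_s.$$
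Draw $j_s\sim w_s$ with successive draws maximally coupled. The index then changes with probability at most $2\eta'hq_s$.

The added $\epsilon$ is not actually paid, so the losses overstate the expected cost by $\epsilon q_s$. Choose $\eta'$ with $\eta'(h^2+2C'h)\le\epsilon$. The terms in $q_s$ then have a nonpositive sum. Including the switch at its boundary, an epoch of length $t$ contributes at most
$$\min\Big\{V(S_t)+b(t),\ \min_j\langle S_t,\Sigma(\pi_j)\rangle+\epsilon t\Big\}+C_0b(t)+C_1$$
to the expected cost.

In a completed epoch, $\operatorname{adv}(S_t/t)>2\epsilon$, so the second entry is at most $V(S_t)-\epsilon t$. Under the hypothesis of (12), the epoch contributes at most $V(S_t)$. For the unfinished epoch, use the first entry. Since $V(S)+V(S')\le V(S+S')$, summing over epochs and applying Lemma 3 proves the claim. ∎

### C.4 Upper bounds in cases 1 and 2

**Case 1.** By compactness of sublevel sets and the implicit function theorem, the costs with a unique, nondegenerate minimizer form an open set, and the minimizer is smooth there. Let $\mathcal N$ be the complement of this set in $\Theta_\kappa$. It is compact and, by hypothesis, disjoint from $\mathcal E$. The minimizer is Lipschitz on a compact neighborhood of $\mathcal G$.

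For $s\le t_0$, the base rule runs the lazy leader with $\beta=\sqrt{t_0}$. For $s>t_0$, it proposes a minimizer $L_s$ of $f_{S_{s-1}}$. In these later rounds $S_{s-1}/(s-1)\in\mathcal G$, so $\|L_{s+1}-L_s\|\le C/s$ once $t_0$ is large.

By (5) and (10), condition (11) holds with $b(t)=C(\sqrt{t_0}+\log t)$, where $C$ does not depend on $t_0$. A large constant $t_0$ satisfies the hypothesis of (12). Hence $\mathsf R_T^{\rm obl}=O(\log T)$.

**Case 2.** Fix $\delta>0$. Let $\mathcal N$ be the set of costs in $\Theta_\kappa$ with two minimizers at distance at least $\delta$. It is compact and disjoint from $\mathcal E$.

There is $\varrho>0$ with the following property. If two matrices are within $\varrho$ of the same point of $\mathcal G$, then their minimizers over $\mathcal S_\nu$ are within $\delta$ of each other. Otherwise, a convergent subsequence would produce a point of $\mathcal G\cap\mathcal N$.

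Use the lazy leader with $\beta=\sqrt{\delta T}$ as the base rule, and take $t_0=\lceil T^{3/4}\rceil$. For $s>t_0$ within an epoch, both $\hat S_{s-1}/(s-1)$ and $\hat S_s/(s-1)$ are within $C(\beta+1)/t_0$ of $S_{s-1}/(s-1)\in\mathcal G$. For large $T$ this distance is below $\varrho$, so every move after round $t_0$ has size at most $\delta$. Thus $\mu_t\le C(t_0+\delta T)/\beta$.

By (10), condition (11) holds for large $T$ with $b\equiv C\sqrt{\delta T}$, where $C$ does not depend on $\delta$. The hypothesis of (12) also holds for large $T$. Since $C_0$ does not depend on $\delta$,
$$\limsup_{T\to\infty}\mathsf R_T^{\rm obl}/\sqrt T\le C\sqrt\delta.$$
Letting $\delta\to0$ completes the proof. ∎

## D Proofs of Theorem 3 and the Examples

### D.1 Theorem 3

Uniqueness follows from Lemma 4. Stationarity of $K_t^*$ and Lemma 1 give $\operatorname{gap}_{\theta_t}(K)\le C\|K-K_t^*\|^2$ on $\mathcal S_\nu$. By Lemma 4, a polynomially bounded $k$ therefore ensures $\|L_{t+1}-K_t^*\|\le\frac12\|L_t-K_t^*\|$.

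Let $\mathcal P$ be the path-length of the minimizers. The triangle inequality gives $\sum_t\|L_t-K_t^*\|\le C+2\mathcal P$ and $\sum_t\|L_{t+1}-L_t\|\le C+3\mathcal P$. By Lemmas 1 and 2, $J_T(K_{1:T})\le\sum_tf_{\theta_t}(K_t^*)+C(1+\mathcal P)$. Lemma 3 finishes the proof. ∎

### D.2 Proposition 1

*Case 1.* Here $\mathcal L$ is closed under right multiplication, so $EX_K\perp\mathcal L$ implies $G^\top E=0$ for all $G\in\mathcal L$. Then (4) is nonnegative.

*Case 2.* For $n=2$,
$$X_K=\frac1{2(1-\det A_K)}\sum_\pm\frac{\operatorname{adj}(I\pm A_K)\,W\operatorname{adj}(I\pm A_K)^\top}{\det(I\pm A_K)}.$$
This is checked entrywise for diagonal $A_K$, and extends by complex similarity and continuity.

For $m=1$, the three denominators are affine in $K$, and stability is equivalent to their positivity. Since $K\operatorname{adj}(BK)=0$, both $\operatorname{adj}(I\pm A_K)$ and $K\operatorname{adj}(I\pm A_K)$ are affine in $K$. Thus $f_\theta=\phi/\psi$ on a convex set, with $\phi$ convex and $\psi$ positive and affine. At a stationary point $K$, the convex function $\phi-f_\theta(K)\psi$ has zero value and zero gradient. It is therefore nonnegative, so $K$ is optimal.

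*Case 3.* The set $\tilde{\mathcal S}=\{K\in\mathcal K:\|A_K\|<1\}$ is convex. The steady-state covariance of $(x,Ax+u)$ is
$$\frac12\sum_\pm\begin{bmatrix}I\\\pm I\end{bmatrix}(I\mp A_K)^{-1}\begin{bmatrix}I\\\pm I\end{bmatrix}^\top-\operatorname{diag}(0,I).$$
Matrix inversion is operator convex, so every $f_\theta$ is convex. ∎

### D.3 Proposition 2

*Part 1.* Fix $K\in\tilde{\mathcal S}$. By (2), it is the unique minimizer for the cost $\Gamma_P+\alpha\Psi_K$ of Lemma 1. This cost attains a minimum on every other component, and such a point is stationary but not optimal.

*Part 2.* We use the strict discrete-time Kalman–Yakubovich–Popov lemma (Rantzer, 1996) in the following form. If $A$ is stable and $M+\Phi(\zeta)+\Phi(\zeta)^*\succ0$ for all $|\zeta|=1$, where $\Phi(\zeta)=E(\zeta I-A)^{-1}B$, then $z^\top\Gamma_Pz+2u^\top Ex+u^\top Mu$ is positive-definite for some symmetric $P$.

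Let row $i$ have the set of free indices $\mathcal I$, with $1\le|\mathcal I|\le n-3$. Fix $l\in\mathcal I$ and put $b=Be_i$. For almost every $(A_0,B)$, we have $b_l\ne0$, and the vectors
$$We_j\ (j\in\mathcal I),\qquad b,\qquad A_0b,\qquad A_0We_l$$
are linearly independent. At the gain $K=0$, the state covariance is $X=W+O(\epsilon^2)$. So there is a vector $h$, bounded as $\epsilon\to0$, that is orthogonal to $b$, $A_0b$ and all $Xe_j$ with $j\in\mathcal I$, and that satisfies $b_l\,h^\top A_0Xe_l=-W_{ll}$.

Take $E=e_ih^\top$ and $M=\epsilon e_ie_i^\top+\mu(I-e_ie_i^\top)$. Since $\Phi_{ii}=O(\epsilon^2)$, the frequency condition holds for small $\epsilon$ and large $\mu$. We obtain a cost $\theta\succ0$ of the form (3) at $K=0$. This gain is stationary because $EX\perp\mathcal L$.

Along $G=e_ie_l^\top$, the derivative of the state covariance is $X'=be_l^\top XA^\top+AXe_lb^\top+O(\epsilon^3)$. By (4), the coefficient of $s^2$ in $f_\theta(sG)$ is
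$$\epsilon X_{ll}+2h^\top X'e_l=-\epsilon W_{ll}+O(\epsilon^3)<0.$$
So $K=0$ is not a minimizer. ∎

### D.4 Proposition 3

Every $(k,g)$ is stabilizing. At a given time, the only correlated states are $p_t$ and $y_t$. In a periodic steady state, $c_t=\mathbb E\,p_ty_t$ and $v_t=\mathbb E\,y_t^2$ satisfy
$$c_{t+1}=\tfrac a2c_t+k_t,\qquad v_{t+1}=a^2v_t+1+k_t^2+b^2(1+k_{t-1}^2).$$
The gain $g_t$ enters the stage cost only through $\theta_{33}g_t^2v_t+2g_t(\theta_{3y}v_t+\theta_{3p}c_t)$, where the index $3$ refers to $u^3$. Minimize this strictly convex quadratic in $g_t$ and average over a period. Up to a constant, the cost becomes
$$q\operatorname{avg}(k_t^2)+\ell\operatorname{avg}(k_t)-\chi\operatorname{avg}(c_t^2/v_t),\qquad\chi=\theta_{3p}^2/\theta_{33},$$
where $q$ and $\ell$ depend only on $\theta,a,b$. Positive-definiteness of $\theta$ gives $q>0$. Starting from $\theta=I$ and changing only $\theta_{3p}$ and $\theta_{pp}$ produces $\ell=0$, a fixed $q$, and any $\chi\ge0$.

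For a fixed gain, the cost is
$$\phi(k)=qk^2+\ell k-\bar\chi\frac{k^2}{1+k^2},\qquad\bar\chi=\frac{\chi(1-a^2)}{(1-a/2)^2(1+b^2)}.$$
If $\ell<0$, every minimizer is positive. On $k>0$, the function $\phi'(k)/k=2q+\ell/k-2\bar\chi/(1+k^2)^2$ has positive derivative, so the minimizer is unique and nondegenerate. The case $\ell>0$ is symmetric.

If $\ell=0$, then $k=0$ is the unique minimizer for $\bar\chi\le q$, and it is degenerate exactly when $\bar\chi=q$. For $\bar\chi>q$, there are two minimizers $\pm k^*$, and $k=0$ is a non-optimal stationary point. Hence the instance is not benign. It remains to decide which costs with $\ell=0$ and $\bar\chi\ge q$ belong to $\mathcal E$.

- For $(a,b)=(-\frac12,0)$, the schedule $k_t=(-1)^tk$ leaves $v_t$ unchanged and raises $|c_t|$ from $\frac45|k|$ to $\frac43|k|$. This multiplies $\bar\chi$ by $25/9$ and strictly lowers the minimum. None of these costs lies in $\mathcal E$, which is case 1.
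- For $(a,b)=(0,2)$, we have $c_t^2/v_t=k_{t-1}^2/(5+k_{t-1}^2+4k_{t-2}^2)$ and $\bar\chi=\chi/5$. If $\bar\chi=q$, no schedule has negative cost, so the degenerate cost lies in $\mathcal E$. If $\bar\chi>q$, alternating between $\sqrt2k^*$ and $0$ keeps $\operatorname{avg}(k_t^2)$ and raises $\operatorname{avg}(c_t^2/v_t)$ from $k^{*2}/(5+5k^{*2})$ to $k^{*2}/(5+2k^{*2})$. No tie lies in $\mathcal E$, which is case 2.
- For $(a,b)=(0,0)$, the cost of a schedule is $\operatorname{avg}\phi(k_t)$. Every cost lies in $\mathcal E$, which is case 3. ∎

## E Supplementary Lemmas

Lemmas 1 and 2 hold for any level $\nu\ge\sigma^2$, with constants depending on that level.

**Lemma 1.** *The set $\mathcal S_\nu$ is compact. All gains within distance $c$ of it are stabilizing, and $\Sigma$ and its first two derivatives are bounded by $C$ there. For $K,K'\in\mathcal S_\nu$,*
$$c\|K-K'\|\le\|\Sigma(K)-\Sigma(K')\|\le C\|K-K'\|.$$
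*For each $K\in\mathcal S_\nu$, there are $P\succeq0$ and $\alpha>0$, both bounded by $C$, with $\Gamma_P+\alpha\Psi_K\succeq I$.*

*Proof.* On $\mathcal S_\nu$, we have $\sigma^2I\preceq X_K\preceq\nu I$ and $\|K\|_F^2\le1/\gamma$. A limit of pairs $(K,X_K)$ solves the Lyapunov equation with $W\succ0$, so its gain is stabilizing. This proves compactness.

Next, $A_KX_KA_K^\top=X_K-W\preceq(1-\gamma)X_K$. If $\|K'-K\|\le\gamma^{3/2}/(4+4\|B\|)$, it follows that $\|X_K^{-1/2}A_{K'}X_K^{1/2}\|\le1-\gamma/4$. Hence $\|A_{K'}^j\|\le\gamma^{-1/2}(1-\gamma/4)^j$. The Lyapunov solution operator therefore has norm at most $4/\gamma^2$, and differentiating the Lyapunov equation gives the derivative bounds.

The upper Lipschitz bound follows from these bounds for nearby gains, and from boundedness of $\Sigma$ for distant ones. The lower bound follows from
$$(K'-K)X_{K'}=[-K\ \ I]\,(\Sigma(K')-\Sigma(K))\,[I\ \ 0]^\top.$$

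Finally, solve $P-A_K^\top PA_K=I$. With $v=u-Kx$,
$$z^\top\Gamma_Pz=\|x\|^2-2v^\top B^\top PA_Kx-v^\top B^\top PBv.$$
Adding $\alpha\|v\|^2$ with $\alpha=1+2\|B^\top PA_K\|^2+\|B^\top PB\|$ makes this at least $\frac12\|x\|^2+\|v\|^2\ge c\|z\|^2$. Rescale $P$ and $\alpha$. ∎

The next lemma is a variant of the sequential stability argument of Cohen et al. (2018) that permits jumps.

**Lemma 2.** *Let $a_1,a_2,\dots$ be trajectories with $\operatorname{Tr}\Sigma_s(a_t)\le\nu$ for all $s,t$, and put $D_t=\sup_s\|\Sigma_s(a_{t+1})-\Sigma_s(a_t)\|$. Let $\tau$ be the least integer with $(1-\gamma)^\tau(1+1/\gamma)\le\frac12$. In each block of $\tau$ rounds, apply the gains of the trajectory selected at the start of the block. The resulting covariances satisfy $\operatorname{Tr}\Sigma_t\le C$ and*
$$\sum_{t\le T}\|\Sigma_t-\Sigma_t(a_t)\|\le C\Big(1+\sum_{t<T}D_t\Big).$$

*Proof.* Let $\hat a_t$ be the trajectory followed in round $t$, and put $Y_t=X_t(\hat a_t)$. Let $e_t$ be the least number with $-e_tY_t\preceq X_t-Y_t\preceq e_tY_t$. Then $e_1\le1$.

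We have $X_{t+1}-X_{t+1}(\hat a_t)=A_{K_t}(X_t-Y_t)A_{K_t}^\top$ and $A_{K_t}Y_tA_{K_t}^\top\preceq(1-\gamma)X_{t+1}(\hat a_t)$. With $m_t=\|X_{t+1}(\hat a_t)-Y_{t+1}\|/\sigma^2\le1/\gamma$, this gives
$$e_{t+1}\le(1-\gamma)(1+m_t)e_t+m_t.$$
Inside a block $m_t=0$, so $e_t$ does not increase there. At block starts, $e_{(i+1)\tau+1}\le\frac12e_{i\tau+1}+m_{(i+1)\tau}$. Therefore $e_t\le2/\gamma$ and $\sum_te_t\le2\tau(1+\sigma^{-2}\sum_tD_t)$.

The result follows from $\|\Sigma_t-\Sigma_t(\hat a_t)\|\le\nu e_t$ and $\sum_t\|\Sigma_t(\hat a_t)-\Sigma_t(a_t)\|\le\tau\sum_tD_t$. ∎

**Lemma 3.** *For costs in $\Theta_\kappa$, the following hold.*

1. *Every $K\in\tilde{\mathcal S}$ satisfies $J_T(K,\dots,K)\le\sum_tf_{\theta_t}(K)$.*
2. *If $U_t\in\mathcal S_\nu$, then $J_T(U_{1:T})\ge\sum_tf_{\theta_t}(U_t)-C(1+\sum_{t<T}\|U_{t+1}-U_t\|)$.*
3. *$\inf_{K\in\tilde{\mathcal S}}J_T(K,\dots,K)\ge V(S_T)-C$.*

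*Proof.* Under a fixed gain, $X_t=\sum_{j<t}A_K^jW(A_K^j)^\top$ increases to $X_K$. This proves part 1.

For part 2, let $e_t\in[0,1]$ be the least number with $X_t\succeq(1-e_t)X_{U_t}$. Then $X_{t+1}\succeq(1-(1-\gamma)e_t)X_{U_t}$, so
$$e_{t+1}\le(1-\gamma)e_t+\|X_{U_{t+1}}-X_{U_t}\|/\sigma^2.$$
The stage cost is at least $f_{\theta_t}(U_t)-\kappa\nu e_t$. Summing and using Lemma 1 proves part 2. This argument works at any level $\nu$.

For part 3, we may assume $T\ge8/\gamma$, since otherwise $V(S_T)\le\nu T\le C$. It suffices to consider $K$ with $J_T(K,\dots,K)\le\nu T$. By monotonicity, $\operatorname{Tr}\Sigma_{\lceil T/2\rceil}\le2\nu$. Hence $\|K\|^2\le2/\gamma$, and some $1\le j<\lceil T/2\rceil$ has $\|A_K^j\|^2\le4/(\gamma T)\le\frac12$.

The identity $X_K=X_j+A_K^jX_K(A_K^j)^\top$ now gives $\operatorname{Tr}X_K\le4\nu$. So $\operatorname{Tr}\Sigma(K)\le4\nu(1+2/\gamma)$, and part 2 applies at this level. ∎

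**Lemma 4.** *Let the instance be benign. Let $\theta\in\Theta_\kappa$, let $K^*$ minimize $f_\theta$, and let $K\in\mathcal S_\nu$. Then*
$$\operatorname{gap}_\theta(K)\ge c\|K-K^*\|^2,\qquad\|\operatorname{grad}f_\theta(K)\|_F^2\ge c\operatorname{gap}_\theta(K).$$
*For a suitable $\eta\ge c$, we also have $\operatorname{gap}_\theta(\operatorname{Step}(K,\theta))\le(1-c)\operatorname{gap}_\theta(K)$.*

*Proof.* Let $Z_p=(1-p)\Sigma(K)+p\Sigma(K^*)$ for $p\in(0,1)$. We first find $K_p\in\mathcal S_\nu$ with $D_p:=Z_p-\Sigma(K_p)\succeq0$.

For $\beta>0$, the function $U\mapsto\operatorname{Tr}\exp(\beta(\Sigma(U)-Z_p))$ has compact sublevel sets in $\tilde{\mathcal S}$. Its minimizer $U_\beta$ is stationary for the positive-definite cost $\theta'=\exp(\beta(\Sigma(U_\beta)-Z_p))$. Since the instance is benign, $\langle\theta',\Sigma(U_\beta)-Z_p\rangle\le0$.

The eigenvalues $\mu_i$ of $\Sigma(U_\beta)-Z_p$ thus satisfy $\sum_i\mu_ie^{\beta\mu_i}\le0$. Each summand is at least $-1/\beta$, so $\max_i\mu_i\le N/\beta$. Any limit point of $U_\beta$ as $\beta\to\infty$ serves as $K_p$.

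For the first inequality, take $p=\frac12$ and $\hat K=K_{1/2}$. By (2),
$$\tfrac12\operatorname{gap}_\theta(K)\ge\langle\theta,D_{1/2}\rangle\ge c\langle\Psi_{\hat K},D_{1/2}\rangle=c\langle\Psi_{\hat K},Z_{1/2}\rangle\ge\tfrac{c\sigma^2}4\|K-K^*\|^2.$$

For the second, take $\Gamma_P+\alpha\Psi_K\succeq I$ from Lemma 1. Since $\langle\Gamma_P,D_p\rangle=0$,
$$\operatorname{Tr}D_p\le\alpha\langle\Psi_K,D_p\rangle\le\alpha\langle\Psi_K,Z_p\rangle\le Cp\|K-K^*\|^2.$$
Lemma 1 then gives $\|K_p-K\|\le Cp\|K-K^*\|$. Also $f_\theta(K_p)\le f_\theta(K)-p\operatorname{gap}_\theta(K)$. Dividing by $p$ and letting $p\to0$ yields
$$\operatorname{gap}_\theta(K)\le C\|\operatorname{grad}f_\theta(K)\|_F\,\|K-K^*\|.$$
Together with the first inequality, this proves the second.

By Lemma 1, a small step-size $\eta\ge c$ keeps the gradient step stabilizing and lowers $f_\theta$ by at least $\frac\eta2\|\operatorname{grad}f_\theta(K)\|_F^2$. This gives the contraction. ∎

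**Lemma 5.** *For each $\theta\succ0$ there is $C$ such that every sequence of gains in $\tilde{\mathcal S}$ satisfies $\sum_{t\le T}\langle\theta,\Sigma_t\rangle\ge T\lambda(\theta)-C$.*

*Proof.* Write $\lambda=\lambda(\theta)$. For a finite sequence $\omega$ of gains, let $J(\omega)$ be its cost from the initial covariance $W$. Let $P_\omega\succeq0$ be its initial cost-to-go matrix, so that its cost from $X$ is $J(\omega)+\langle P_\omega,X-W\rangle$.

Deleting the first gain lowers $J$ by $\langle P_\omega,W\rangle$. Deleting the last gain lowers $J$ by the last stage cost. If either amount exceeds $\lambda$, the deletion lowers $J(\omega)-|\omega|\lambda$. This quantity is zero for the empty sequence. It therefore suffices to treat nonempty $\omega$ for which both amounts are at most $\lambda$. For such $\omega$, the final state covariance is bounded by a constant.

Put $a=2\|X_{K_0}\|/\sigma^2\ge1$. From any initial covariance $X\preceq aW$, all covariances along $\omega$ are at most $a$ times those from $W$. Append $j$ copies of $K_0$. The final covariance is then at most
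$$X_{K_0}+aC\|A_{K_0}^j\|^2I\preceq aW$$
for a constant $j$ independent of $\omega$.

Repeating the extended sequence keeps the covariance bounded. Since $W\succ0$, it is a schedule, and its steady-state covariance at the start of a period is at most $aW$. One period costs at most $J(\omega)+a\lambda+C$, and at least $(|\omega|+j)\lambda$ by the definition of $\lambda$. Hence $J(\omega)\ge|\omega|\lambda-C$. ∎
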